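\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\Ly}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bd}{\boldsymbol\delta}

\title{Multiscale Q-Learning for Mean Field Games without Global Stability: A Sharp Spectral Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
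Angiuli, Fouque, Lauri\`ere and Zhang obtain the convergence of two-timescale Q-learning for finite Mean Field Games (MFGs) by assuming that the limiting population dynamics has a globally asymptotically stable equilibrium. We dispense with this assumption by estimating the population with several running averages of the visited states instead of one. If the Jacobian of the population's response map never has an eigenvalue in $[1,\infty)$, the resulting single-trajectory algorithm converges almost surely, at a rate arbitrarily close to $n^{-1/2}$. This holds even when the equilibrium is unstable for the original dynamics. The criterion is sharp: if a single eigenvalue $\theta>1$ is allowed, every averaging rule can fail. With restarts, the criterion is needed at only one equilibrium. In particular, an exact Nash equilibrium is learned as soon as a strict one exists, with the stability and uniqueness assumptions of the original theorem deleted.
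\end{abstract}

\section{Introduction}

Reinforcement learning (RL) computes good decisions from sampled transitions and costs. When many agents learn together, each one faces an environment that the others keep changing. Mean field games \cite{LL,HMC} reduce this interaction to a fixed point problem between one representative agent and the distribution of the population.

A very economical way of learning this fixed point was introduced in \cite{AFL}. One agent runs Q-learning, and a slow running average of her own visited states stands in for the population. This algorithm is analyzed in \cite{AFLZ}. The main MFG result there, Theorem 3.15, extracts a Nash equilibrium from the limit of a soft-min version of the scheme.\footnote{We use the numbering of the May 2024 version of \cite{AFLZ}.} Besides regularity and mixing conditions, it assumes uniqueness, a positive action gap, and the existence of a globally asymptotically stable equilibrium (GASE) for the limiting population ODE. The general sufficient condition given for the GASE requires a small soft-min parameter $\phi$, whereas accuracy requires a large one. This is a real obstacle: in Section \ref{sec:feedback} all the other hypotheses hold and the GASE assumption fails for every large $\phi$.

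In this paper we keep the Q-update and change the population estimate. We use the mean of $J$ running averages with learning rates $\rho_n,\rho_n/4,\rho_n/16,\dots$, where $J$ grows slowly with time. Let $\Lambda_\phi(\mu)$ be the long-run law of an agent who uses the soft-min response to $\mu$. Our results are as follows.
\begin{enumerate}
\item If the Jacobian of $\Lambda_\phi$ has no eigenvalue in $[1,\infty)$ at any point, the asynchronous, sample-based algorithm converges almost surely, with an exponent as close to $1/2$ as desired (Proposition \ref{prop:spectral} and Theorem \ref{th:global}). A quantitative form of the condition allows $\phi\to\infty$ within the run. This gives exact equilibria, possibly mixed, with no action gap.
\item No point $\theta>1$ can be removed from the excluded half-line, whatever deterministic weights are used to average the visited states (Theorem \ref{th:sharp}).
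\item With a restart test, it suffices that one equilibrium satisfy the criterion (Theorem \ref{th:local}). For strict equilibria this deletes the GASE and uniqueness assumptions from \cite[Theorem 3.15]{AFLZ} (Corollary \ref{cor:strict}).
\end{enumerate}
For comparison, a contraction argument confines the eigenvalues to the unit disc. Local stability of the single-rate flow $\dot\mu=\Lambda_\phi(\mu)-\mu$ confines those at the equilibrium to the half-plane $\mathrm{Re}\,z\le1$. Moreover, for ODEs in dimension three or more, stable eigenvalues at every point do not imply global convergence \cite{Cima}.

\paragraph{Related works.}
A quantitative analysis of the two-timescale scheme with fixed learning rates is given in \cite{An}. Other single-trajectory algorithms are analyzed under contraction conditions \cite{Zaman,ZCD}, under a herding condition \cite{Zeng}, or for potential monotone ergodic games \cite{Bai}. Games with strategic complementarities are treated in \cite{Lee}. The bisection and simplicial methods of \cite{Light} need no stability and also cover games excluded here. They search the space of interactions and run separate simulations at selected points, so they are aimed at low dimensions. Our question is how far one can go by averaging a single trajectory.

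Several ideas come from elsewhere. The auxiliary games of Section \ref{sec:form} are those of the tracing procedure \cite{Harsanyi} and of fixed point homotopies \cite{CMY}. The uniqueness argument in Proposition \ref{prop:spectral} is Kellogg's \cite{Kellogg}, and the role of positive feedback loops in non-uniqueness is classical \cite{Soule}. Long memory is known to enlarge the stability region of linear systems \cite{Matignon}, and giving different players different learning rates can remove cycles \cite{LC}. Restarting until a test is passed follows \cite{FY}. Theorem \ref{th:sharp} is related to the non-convergence theorem of \cite{Pemantle} and to the limitation of delayed feedback in \cite{Ushio}. To our knowledge, the global nonlinear estimate of Theorem \ref{th:ideal} and the resulting convergence theorems are new.

\paragraph{Structure of the paper.}
Section \ref{sec:model} describes the model and the algorithm. Section \ref{sec:mfg} treats an idealized deterministic iteration. Section \ref{sec:ex} gives examples, including the one that proves sharpness. Section \ref{sec:sa} controls the sampling errors, and Section \ref{sec:async} proves the main theorems. Elementary estimates are collected in the Appendix.

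\section{Presentation of the Model and the Algorithm}\label{sec:model}

\paragraph{Notations.}
The state space $\X$ and the action space $\A$ are finite, $\Delta$ is the simplex of laws on $\X$, and $\bd(x)$ is the point mass at $x$. The data are a cost $f(x,a,\mu)$, a kernel $p(x'|x,a,\mu)$ and a discount factor $\gamma\in(0,1)$. The symbol $\|\cdot\|$ denotes the $\ell^1$ norm for measures and the supremum norm for functions. For kernels and policies it is the largest $\ell^1$ norm of a row, and for linear maps it is the operator norm. For a policy $\pi$ and a table $Q$ we set
\[
\mathrm P^{\pi,\mu}(x,x')=\sum_a\pi(a|x)p(x'|x,a,\mu),\qquad
(S_\phi Q)(a|x)=\frac{e^{-\phi Q(x,a)}}{\sum_{a'}e^{-\phi Q(x,a')}} .
\]
The next assumption is in force throughout, and $C$ denotes constants that depend only on the model.

\begin{assumption}\label{as:model}
For all $x,a,\mu,\mu'$, we have $|f(x,a,\mu)-f(x,a,\mu')|\le L_f\|\mu-\mu'\|$ and $\|p(\cdot|x,a,\mu)-p(\cdot|x,a,\mu')\|\le L_p\|\mu-\mu'\|$. Moreover $c_{min}:=\min p(x'|x,a,\mu)>0$.
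\end{assumption}

In particular $\mathrm P^{\pi,\mu}$ has a unique invariant law, which we denote by $\I(\pi,\mu)$.

\paragraph{Algorithm.}
We use the learning rates of \cite{AFL},
\[
\rho^\mu_n=(1+n)^{-\omega^\mu},\qquad \rho^Q_n=(1+\nu(X_n,A_n,n))^{-\omega^Q},
\]
where $\nu(x,a,n)$ counts the visits to $(x,a)$ up to step $n$. The times $2^k$ are called \emph{checkpoints}, and the steps $2^k\le n<2^{k+1}$ form epoch $k$. The running averages $\mu^j$ are called \emph{registers}.

\begin{algorithm}[H]
\caption{Multiscale Mean Field Game Q-learning}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\omega^Q,\omega^\mu$; soft-min parameters $(\phi_n)$; numbers of registers $(J_n)$. For restarts only: a closed set $\mathcal O$ of tables (by default, all tables) and independent uniform points $\zeta_1,\zeta_2,\dots$ of $\Delta$.
\STATE \textbf{Initialization:} $Q_1=0$, $X_1$ arbitrary, $\mu_1=\bd(X_1)$.
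\FOR{$n=1,2,\dots$}
\IF{$n=2^k$}
\STATE \textbf{Restart (optional):} if $k\ge1$, there was no restart at $n/2$, and either $Q_n\notin\mathcal O$ or $\max_{n/2\le l\le n}\|\mu_l-\mu_{n/2}\|>k^{-2}$, replace $\mu_n$ by the first unused $\zeta_i$.
\STATE \textbf{Merge:} set $\mu_n^j=\mu_n$ for $j=1,\dots,J_n$.
\ENDIF
\STATE \textbf{Act:} with $\pi_n=S_{\phi_n}Q_n$, draw $A_n\sim\pi_n(\cdot|X_n)$. Observe $f_{n+1}=f(X_n,A_n,\mu_n)$ and $X_{n+1}\sim p(\cdot|X_n,A_n,\mu_n)$.
\STATE \textbf{Update the population:} with $r_n^j=4^{1-j}\rho_n^\mu$,
\[
\mu^j_{n+1}=\mu^j_n+r_n^j\big(\bd(X_{n+1})-\mu_n^j\big),\qquad \mu_{n+1}=\frac1{J_n}\sum_{j=1}^{J_n}\mu^j_{n+1}.
\]
\STATE \textbf{Update the table} at $(X_n,A_n)$ only:
\[
Q_{n+1}(X_n,A_n)=(1-\rho_n^Q)Q_n(X_n,A_n)+\rho_n^Q\big[f_{n+1}+\gamma\min_aQ_n(X_{n+1},a)\big].
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $J_n=1$, constant $\phi$ and no restarts, this is \cite[Algorithm 1]{AFLZ} with the above rates.

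\begin{assumption}\label{as:rates}
We have $0<\omega^Q<\omega^\mu<1$. The positive sequences $(\phi_n)$ and $(J_n)$ are nondecreasing and $o(\log n)$. The integer $J_n$ is constant on each epoch, and $\phi_{n+1}-\phi_n=O(1/n)$.
\end{assumption}

A choice that needs no knowledge of the model is
\begin{equation}\label{default}
J_n=\lceil\sqrt{k+1}\,\rceil\ \text{ in epoch }k,\qquad \phi_n\equiv\phi\quad\text{or}\quad\phi_n=\log\log(n+2).
\end{equation}

\section{Mean Field Game}\label{sec:mfg}

\subsection{Formulation}\label{sec:form}

For fixed $\mu$, let $V^\pi_\mu$ be the discounted cost of the policy $\pi$ and let $V^*_\mu$ be the optimal cost. The optimal table $Q^*_\mu$ is the fixed point of
\[
\mathcal B_\mu Q(x,a)=f(x,a,\mu)+\gamma\sum_{x'}p(x'|x,a,\mu)\min_{a'}Q(x',a').
\]

\begin{definition}
A pair $(\mu,\pi)$ is a \emph{Nash equilibrium} if $V^\pi_\mu=V^*_\mu$ and $\mu=\I(\pi,\mu)$. It is \emph{strict} if each $Q^*_\mu(x,\cdot)$ has a single minimizer. The \emph{response map} is
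\[
\Lambda_\phi(\mu)=\I(S_\phi Q^*_\mu,\mu),
\]
and its fixed points are called \emph{$\phi$-equilibria}.
\end{definition}

The $\phi$-equilibria are exactly the rest points of the ODE
\begin{equation}\label{ode}
\dot\mu=\mu\,\mathrm P^{S_\phi Q^*_\mu,\mu}-\mu,
\end{equation}
which is assumed in \cite{AFLZ} to have a GASE. By Lemma \ref{lem:lip}, $\Lambda_\phi$ is Lipschitz, and the policy at a $\phi$-equilibrium is optimal up to $\log|\A|/((1-\gamma)\phi)$.

We replace the GASE assumption by a static property. Freeze a fraction $1-w$ of the population at a distribution $\xi$ and let the others play. Their distribution $\lambda$ is in equilibrium when
\begin{equation}\label{sub}
\lambda=\Lambda_\phi\big((1-w)\xi+w\lambda\big).
\end{equation}

\begin{definition}\label{def:wp}
Let $\hat\mu$ be a $\phi$-equilibrium, $K\ge1$ and $R\in(0,\infty]$. We call $\Lambda_\phi$ \emph{$K$-well-posed near $\hat\mu$, with radius $R$}, if there is a set $\mathcal N\subset\Delta$ containing $\hat\mu$ with the following property. For all $w\in[0,1]$ and all $\xi\in\Delta$ with $\|\xi-\hat\mu\|\le R$, equation \eqref{sub} has exactly one solution $\Gamma_w(\xi)$ in $\mathcal N$, and on this ball
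\begin{equation}\label{wp}
\|\Gamma_w(\xi)-\Gamma_w(\xi')\|\le K(1-w)\|\xi-\xi'\| .
\end{equation}
If $R=\infty$ and $\mathcal N=\Delta$, we call $\Lambda_\phi$ \emph{globally $K$-well-posed}. The $\phi$-equilibrium is then unique and is denoted by $\mu^{*\phi}$.
\end{definition}

Note that $\Gamma_0=\Lambda_\phi$, $\Gamma_1\equiv\hat\mu$ and $\Gamma_w(\hat\mu)=\hat\mu$.

Well-posedness can be checked on eigenvalues. Since $\Lambda_\phi$ need not be smooth, we use the generalized Jacobian $\partial\Lambda_\phi(\mu)$ of \cite{Clarke}. It is the convex hull of the limits of $D\Lambda_\phi(\mu')$, as $\mu'\to\mu$ through interior points of differentiability. Its elements act on vectors with zero sum, and their union over $\mu\in\Delta$ is compact. We call $\mu$ \emph{self-reinforcing} if some element of $\partial\Lambda_\phi(\mu)$ has an eigenvalue in $[1,\infty)$.

\begin{proposition}\label{prop:spectral}
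\begin{enumerate}
\item[(a)] If no point of $\Delta$ is self-reinforcing, then $\Lambda_\phi$ is globally $K$-well-posed with
\[
K=1\vee\max\big\{\|(I-wM)^{-1}M\|:\ w\in[0,1],\ \mu\in\Delta,\ M\in\partial\Lambda_\phi(\mu)\big\}.
\]
\item[(b)] If a $\phi$-equilibrium $\hat\mu$ is not self-reinforcing, then $\Lambda_\phi$ is well-posed near $\hat\mu$ for some $K$ and $R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\mu_0$ and $\varepsilon>0$. On a small ball around $\mu_0$, almost every Jacobian lies in the closed $\varepsilon$-neighborhood of $\partial\Lambda_\phi(\mu_0)$, which is convex and compact. Integrate along almost every segment and pass to the limit. This gives $\Lambda_\phi(\mu)-\Lambda_\phi(\mu')=M(\mu-\mu')$ on the ball, with $M=M(\mu,\mu')$ in that neighborhood. If $\mu_0$ is not self-reinforcing and $\varepsilon$ is small, all the maps $I-wM$, $w\in[0,1]$, are invertible. Hence two solutions $(\xi,\lambda)$ and $(\xi',\lambda')$ of \eqref{sub}, with the same $w$ and with the arguments of $\Lambda_\phi$ in this ball, satisfy
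\begin{equation}\label{mv}
\lambda-\lambda'=(1-w)(I-wM)^{-1}M(\xi-\xi').
\end{equation}

(a) Fix $(w,\xi)$ and let $T(\lambda)$ be the right side of \eqref{sub}. Since $T$ maps $\Delta$ into its relative interior, $\mathrm{id}-T$ has Brouwer degree one on $\Delta$. Near a fixed point $\lambda_0$ of $T$,
\[
\lambda-\lambda_0-t(T(\lambda)-\lambda_0)=(I-twM)(\lambda-\lambda_0),\qquad t\in[0,1],
\]
and this vanishes only at $\lambda_0$. So every fixed point is isolated and has index one, and there is exactly one. The map $\Gamma_w$ has a closed graph, hence is continuous. By \eqref{mv} with $\varepsilon\to0$, its pointwise Lipschitz constant is at most $K(1-w)$ everywhere. As $\Delta$ is convex, \eqref{wp} follows.

(b) Let $\mathcal N$ be a closed ball around $\hat\mu$ as above, of radius $r$ and interior to $\Delta$. Let $K\ge1$ bound $\|(I-wM)^{-1}M\|$ there, and put $R=r/(2K)$. Then \eqref{mv} gives uniqueness in $\mathcal N$ and \eqref{wp}. Taking $\xi'=\lambda'=\hat\mu$ shows that every solution in $\mathcal N$ is within $r/2$ of $\hat\mu$. Thus the degree of $\mathrm{id}-T$ on $\mathcal N$ does not depend on $w$. It equals one at $w=0$, because $\|\Lambda_\phi(\xi)-\hat\mu\|\le KR=r/2$. This gives existence.
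\end{proof}

\begin{remark}
Under the smallness condition on $\phi$ in \cite[Appendix B]{AFLZ}, Lemma \ref{lem:lip} shows that $\Lambda_\phi$ is a strict contraction. So (a) covers the whole range in which that condition verifies the GASE assumption.
\end{remark}

\subsection{Idealized Multiscale Iteration}

Fix $\phi$ and $J$, and suppose that the response is available up to an error $e_n$. The population update becomes
\begin{equation}\label{ideal}
y^j_{n+1}=y^j_n+r^j_n\big(\Lambda_\phi(\bar y_n)+e_n-y^j_n\big),\qquad \bar y_n=\frac1J\sum_{j=1}^Jy_n^j .
\end{equation}
On the timescale of register $j$, the slower registers act like a frozen part of the population, while the faster ones solve \eqref{sub}. Register $j$ carries only the mass $1/J$, so it has little influence on its own target. The next proof turns this picture into a Lyapunov function, without sending any ratio of learning rates to zero.

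\subsection{Convergence of the Idealized Multiscale Iteration}

We write
\[
H=14K\,16^K,\qquad \Pi_{m,n}=\exp\Big(-\frac{4^{-J}}2\sum_{l=m}^{n-1}\rho^\mu_l\Big).
\]

\begin{theorem}\label{th:ideal}
Let $\Lambda_\phi$ be $K$-well-posed near $\hat\mu$ with radius $R\le\infty$, and let $J\ge4K$. Suppose that $y^j_l\in\Delta$ satisfy \eqref{ideal} with $\|e_l\|\le\bar e$ for $m\le l<n$. Put $D_l=\max_j\|y^j_l-\hat\mu\|$. If $H(D_m+\bar e)\le R/(2K^2)$, then
\[
D_n\le H\big(\Pi_{m,n}D_m+\bar e\big).
\]
In particular, under global well-posedness the iteration with $e_n=0$ converges to $\mu^{*\phi}$ from every initial condition.
\end{theorem}

\begin{proof}
Put $\epsilon=K/J\le1/4$ and $b=(1-2\epsilon)^{-1}\le2$. Then
\begin{equation}\label{weights}
\epsilon\sum_{i=1}^jb^i\le\frac{b^j}2,\qquad b^J\le16^K,
\end{equation}
where the second bound uses $(1-t)^{-1}\le4^t$ on $[0,1/2]$.

\emph{Step 1: the Lyapunov function.} Consider $(y^1,\dots,y^J)$ with $D=\max_j\|y^j-\hat\mu\|\le R/K$. Define $u^J=\hat\mu$ and
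\[
u^j=\Gamma_{j/J}\Big(\frac1{J-j}\sum_{i>j}y^i\Big),\qquad 0\le j<J .
\]
Thus $u^j$ is the unique solution in $\mathcal N$ of $u=\Lambda_\phi\big((ju+\sum_{i>j}y^i)/J\big)$, and $u^0=\Lambda_\phi(\bar y)$. By \eqref{wp}, $\|u^j-\hat\mu\|\le KD\le R$. Also by \eqref{wp}, if the $y^i$ are replaced by points $\tilde y^i$ of the ball of radius $R$, then
\begin{equation}\label{ulip}
\|\tilde u^j-u^j\|\le\epsilon\sum_{i>j}\|\tilde y^i-y^i\| .
\end{equation}
Replace only $y^j$, by $u^j$. Then $u^j$ solves the equation that defines $\tilde u^{j-1}$, so $\tilde u^{j-1}=u^j$ by uniqueness. Therefore \eqref{ulip} gives
\[
\|u^{j-1}-u^j\|\le\epsilon\|y^j-u^j\| .
\]
Define
\[
\Ly=\max_{1\le j\le J}b^{-j}\|y^j-u^j\| .
\]
Summing the previous inequality and using \eqref{weights}, we get
\begin{equation}\label{chain}
\|u^i-u^j\|\le\tfrac12b^j\Ly\qquad(0\le i\le j\le J).
\end{equation}
Since $u^J=\hat\mu$ and $\|y^j-u^j\|\le(1+K)D$, it follows that
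\begin{equation}\label{equiv}
D\le\tfrac32\,16^K\Ly,\qquad \Ly\le2KD .
\end{equation}

\emph{Step 2: one iteration.} We drop the time index and mark the next values by $+$. Assume $D,D_+\le R/K$. By \eqref{chain}, $\|y^i_+-y^i\|\le r^i(\frac32b^i\Ly+\bar e)$. Since $r^i=4^{j-i}r^j$ and $b/4\le1/2$, inequality \eqref{ulip} yields
\[
\|u^j_+-u^j\|\le\epsilon\, r^j\Big(\frac32b^j\Ly+\frac{\bar e}3\Big)\le r^j\Big(\frac38b^j\Ly+\frac{\bar e}{12}\Big).
\]
Insert this bound and \eqref{chain} into the identity
\[
y^j_+-u^j_+=(1-r^j)(y^j-u^j)+r^j(u^0-u^j+e)-(u^j_+-u^j).
\]
We obtain
\[
b^{-j}\|y^j_+-u^j_+\|\le\Big(1-\frac{r^j}8\Big)\Ly+\frac{13}{12}r^j\bar e\le9\bar e+\Big(1-\frac{r^j}8\Big)(\Ly-9\bar e).
\]
Hence $(\Ly_+-9\bar e)^+\le(1-r^J/8)(\Ly-9\bar e)^+$. As long as $D_l\le R/K$, iteration gives $\Ly_l\le\Pi_{m,l}\Ly_m+9\bar e$, and \eqref{equiv} gives the claimed bound.

\emph{Step 3: the iterates stay in the ball.} The claimed bound holds at time $m$. If it holds at time $l$, then $D_l$ and $\bar e$ are at most $R/(2K^2)$. Since $\|\Lambda_\phi(\bar y_l)-\hat\mu\|\le KD_l$, we get $D_{l+1}\le KD_l+\bar e\le R/K$. So Step 2 applies and the bound holds at time $l+1$.
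\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Games without Positive Feedback}\label{sec:feedback}

Suppose that $f$ and $p$ depend on $\mu$ through a linear statistic $z=G\mu\in\mathbb R^d$, where $G(\Delta)$ has nonempty interior. Write $\Lambda_\phi(\mu)=\tilde\Lambda_\phi(G\mu)$ and $h=G\tilde\Lambda_\phi$. Suppose that each $h_i$ is monotone in each $z_j$, in a direction independent of $\phi$. Draw an edge $j\to i$ with the corresponding sign, unless $h_i$ never depends on $z_j$. The sign of a cycle is the product of the signs of its edges.

\begin{proposition}\label{prop:feedback}
If every directed cycle of this graph, loops included, is negative, then $\Lambda_\phi$ is globally $C(1+\phi)^d$-well-posed for every $\phi$.
\end{proposition}

\begin{proof}
Each element of $\partial\Lambda_\phi(\mu)$ has the form $NG$, where $\|N\|\le C(1+\phi)$ and the $d\times d$ matrix $GN$ respects the signs of the graph. Expand $\det(I-wGN)$ over families of vertex-disjoint cycles. The empty family contributes $1$. In any other family, each cycle contributes minus the product of its entries of $wGN$, a nonnegative factor. So the determinant is at least one, and Cramer's rule gives $\|(I-wGN)^{-1}\|\le C(1+\phi)^{d-1}$. Then $I-wNG$ is invertible too, with $(I-wNG)^{-1}NG=N(I-wGN)^{-1}G$. Apply Proposition \ref{prop:spectral}(a).
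\end{proof}

In the following models the graph can be read off the costs. Take $\X=\A=\{-1,1\}^d$, and let $z_i$ be the mean of $x_i$. The coordinates move independently, and coordinate $i$ goes to $1$ with probability $p_i(x_i,a_i)\in(0,1)$, where $p_i(x,1)\ge p_i(x,-1)$. The cost is
\[
f(x,a,\mu)=\sum_i\big[c_i(x_i,a_i)-x_iU_i(z)\big],
\]
with $U_i$ Lipschitz and monotone in each variable. The table $Q^*_\mu$ is a sum over coordinates, so the soft-min policy is a product. For coordinate $i$, the difference of optimal costs $v=V_i(-1)-V_i(1)$ solves
\[
v=2U_i+\min_a\{c_i(-1,a)-\gamma p_i(-1,a)v\}-\min_a\{c_i(1,a)-\gamma p_i(1,a)v\}.
\]
The right side is $\gamma$-Lipschitz in $v$, so $v$ is nondecreasing in $U_i$. The same then holds for the probability of action $1$ in either state, and hence for the invariant mass of state $1$. Thus $h_i$ is a nondecreasing function of $U_i(z)$ and inherits its signs. Proposition \ref{prop:feedback} therefore covers crowd aversion, pursuit and evasion, and negative feedback rings, with interactions of any strength.

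For instance, let $d=3$, $c_i=0$, $p_i(x,a)=\frac12+\frac a4$ and $U(z)=(-z_3,z_1,z_2)$. Then $h_i=\frac12\tanh(\gamma\phi U_i/2)$, and \eqref{ode} gives $\dot z=h(z)-z$. Following signs around the ring shows that $z=0$ at every $\phi$-equilibrium and at every Nash equilibrium. All actions are then tied, so the uniqueness and gap hypotheses of \cite[Theorem 3.15]{AFLZ} hold, the gap being $\infty$ by convention. Also $L_p=0$. However, $Dh(0)$ has the eigenvalues $\frac{\gamma\phi}4e^{\pm i\pi/3}$. For every $\phi>8/\gamma$ the only rest point is unstable, and there is no GASE.

\subsection{A Game in Which Every Averaging Rule Fails}

An \emph{averaging rule} sets $\mu_n=\sum_{k=1}^n\kappa_{n,k}\bd(X_k)$, where the deterministic weights $\kappa_{n,k}\ge0$ sum to one over $k$, and $\kappa_{n,k}\to0$ for each fixed $k$. Algorithm \ref{algo} without restarts uses such a rule.

\begin{theorem}\label{th:sharp}
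For every $\theta>1$ there is a game with four states, smooth data and a unique equilibrium distribution $\hat\mu$, such that:
\begin{enumerate}
\item[(a)] $\theta$ is the only point of $[1,\infty)$ that is an eigenvalue of some $D\Lambda_\phi(\mu)$;
\item[(b)] $\PP(\mu_n\to\hat\mu)=0$ for every averaging rule and every way of choosing actions.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\X=\{-1,1\}^2$ and $f=0$, and let $z(\mu)\in\mathbb R^2\simeq\mathbb C$ be the mean of $\mu$. Let $g=g_1+ig_2:[0,\infty)\to\mathbb C$ be a smooth function that moves forward along the polygonal path
\[
\theta\ \to\ \theta+i\ \to\ i\ \to\ 0,
\]
pausing at the corners. We require $g=\theta$ on some interval $[0,r]$, $g=0$ on $[1/(2\theta+2),\infty)$, and $t|g'(t)|\le1$. This is possible for small $r$, since $\int_0dt/t=\infty$. Put $h(z)=g(|z|)z$, so that $|h|\le1/2$. Whatever the state and action, let the next state have independent coordinates with mean $h(z(\mu))$. Then $c_{min}\ge1/16$. Since $g$ never equals $1$, the only equilibrium distribution is the uniform law.

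(a) The nonzero eigenvalues of $D\Lambda_\phi$ are those of $Dh$. At $|z|=t$, this matrix is conjugate to
\[
\begin{pmatrix}g_1+tg_1'&-g_2\\ g_2+tg_2'&g_1\end{pmatrix},
\qquad\text{with discriminant } (tg_1')^2-4g_2(g_2+tg_2').
\]
On the first segment the eigenvalues have real part $\theta$. On the second the discriminant is at most $-3$. On the third the square of each eigenvalue is $-g_2(g_2+tg_2')\le1/4$. This proves (a).

(b) Let $\F_k$ be the history up to $X_k$, let $Y_k$ be the first coordinate of $X_k$, and put $\varepsilon_k=Y_k-\E[Y_k|\F_{k-1}]$. Then $|\varepsilon_k|\le2$ and its conditional variance is at least $3/4$. Let $E_N$ be the event that $z(\mu_n)\to0$ and $|z(\mu_n)|\le r$ for all $n\ge N$. These events increase with $N$, and it suffices to show that they are null.

On $E_N$, the first coordinate of $z(\mu_n)$ equals $L_n$ for $n\ge N$, where $L_n$ is defined on the whole sample space by
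\[
L_n=\sum_{k\le N}\kappa_{n,k}Y_k+\sum_{N<k\le n}\kappa_{n,k}(\theta L_{k-1}+\varepsilon_k).
\]
Solving the recursion gives $L_n=b_n+\sum_{N<k\le n}c_{n,k}\varepsilon_k$. Here $b_n$ is $\F_N$-measurable, and the deterministic coefficients satisfy
\[
c_{n,k}=\kappa_{n,k}+\theta\sum_{k<l\le n}\kappa_{n,l}c_{l-1,k}\ge0.
\]
Choose $N'>N$ such that $\sum_{k>N}\kappa_{n,k}\ge1/\theta$ for all $n\ge N'$. For these $n$, the sum $s_n=\sum_{N<k\le N'}c_{n,k}$ satisfies
\[
s_n\ge\sum_{N<k\le N'}\kappa_{n,k}+\theta\sum_{N'<l\le n}\kappa_{n,l}s_{l-1}.
\]
By induction $s_n\ge1/\theta$. Consequently $v_n:=b_n^2+\sum_kc_{n,k}^2\ge\theta^{-2}/(N'-N)$.

We have $\E[L_n^2|\F_N]\ge\frac34v_n$, and Azuma's inequality bounds $\E[L_n^4|\F_N]$ by an absolute constant times $v_n^2$. The Paley--Zygmund inequality gives $\PP(L_n^2\ge v_n/2\,|\,\F_N)\ge c_0$ for all $n\ge N'$, with $c_0>0$ absolute. So $L_n$ fails to tend to zero with conditional probability at least $c_0$. Thus $\PP(E_{N_0}|\F_N)\le\PP(E_N|\F_N)\le1-c_0$ for all $N\ge N_0$. L\'evy's zero--one law gives $\PP(E_{N_0})=0$.
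\end{proof}

\section{Stochastic Approximation}\label{sec:sa}

We now compare Algorithm \ref{algo} with \eqref{ideal}. Assumption \ref{as:rates} holds from here on. The results of this section are valid with or without restarts and do not use well-posedness. The tools are standard: the noise decomposition for Q-learning \cite{Tsitsiklis} and the Poisson equation \cite{BMP}.

We write $\alpha_n\lesssim\beta_n$ if, almost surely, $\alpha_n=O(n^\eta\beta_n)$ for every $\eta>0$. Let $\F_n$ be generated by the sequence $(\zeta_i)$ and by $X_1,A_1,\dots,X_n$. By induction, $\|Q_n\|\le B:=\|f\|/(1-\gamma)$.

\begin{proposition}\label{prop:Q}
We have $\rho^Q_n\lesssim n^{-\omega^Q}$. Moreover, let $0<\eta<1-\omega^Q$. Almost surely, for all large $n$ and all $\mu\in\Delta$,
\[
\|Q_n-Q^*_\mu\|\le n^{-\omega^Q/2+\eta}+C\max_{n-n^{\omega^Q+\eta}\le l<n}\|\mu_l-\mu\| .
\]
\end{proposition}

\begin{proof}
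At each step in $[2,n]$, a given pair is visited with conditional probability at least $c_{min}e^{-2B\phi_n}/|\A|=n^{-o(1)}$. By a union bound and the Borel--Cantelli lemma, for large $n$ every block of $\ell=\lceil n^{\eta/2}\rceil$ consecutive steps in $[2,n]$ visits every pair. As $\eta$ is arbitrary, this proves the first claim.

Fix $n$ and let $m=\lceil n-n^{\omega^Q+\eta}\rceil$. Let $\alpha_l(x,a)$ equal $\rho^Q_l$ if $(X_l,A_l)=(x,a)$, and $0$ otherwise. Entrywise,
\[
Q_{l+1}=(1-\alpha_l)Q_l+\alpha_l(\mathcal B_{\mu_l}Q_l+\varepsilon_{l+1}),
\]
where $|\varepsilon_{l+1}|\le2B$ and $\E[\varepsilon_{l+1}|\F_l,A_l]=0$. Define $W_m=0$ and $W_{l+1}=(1-\alpha_l)W_l+\alpha_l\varepsilon_{l+1}$. Apply Lemma \ref{lem:noise} with the rates truncated at $n^{-\omega^Q+\eta}$. For large $n$ the truncation is inactive on $[m,n]$, so the Borel--Cantelli lemma gives $\max_{m\le l\le n}\|W_l\|\le n^{-\omega^Q/2+3\eta/4}$.

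The table $Z_l=Q_l-Q^*_\mu-W_l$ satisfies, entrywise,
\[
|Z_{l+1}|\le(1-\alpha_l)|Z_l|+\alpha_l(\gamma\|Z_l\|+\beta),\qquad
\beta=\max_{m\le l<n}\big(\|W_l\|+C\|\mu_l-\mu\|\big).
\]
Hence $(\|Z_l\|-\beta/(1-\gamma))^+$ is nonincreasing. Over each block of $\ell$ steps every entry is updated, so this quantity is multiplied by at most $1-(1-\gamma)(1+n)^{-\omega^Q}$. It starts at no more than $2B$, and the number of blocks is of order $n^{\omega^Q+\eta/2}$. At time $n$ it is therefore at most $C\exp(-n^{\eta/2}/C)$, which completes the proof.
\end{proof}

Put $\lambda_n=\I(\pi_n,\mu_n)$. Call $[m,n]$ a \emph{stretch} if $2^k\le m<n\le2^{k+1}$ for some $k$. On a stretch, values at time $m$ are read after any restart or merging, and values at time $n$ are read before. Define the noise-free registers of the stretch by
\begin{equation}\label{clean}
y^j_m=\mu^j_m,\qquad y^j_{l+1}=y^j_l+r^j_l(\lambda_l-y^j_l).
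\end{equation}
They remain in $\Delta$.

\begin{proposition}\label{prop:mu}
Let $\chi_m$ be the maximum of $\|\mu^j_n-y^j_n\|$ over all $j$ and all stretches $[m,n]$ starting at $m$. Then $\chi_m\lesssim m^{-\omega^Q/2}$.
\end{proposition}

\begin{proof}
Let $P_l=\mathrm P^{\pi_l,\mu_l}$ and $\psi_l(x)=\sum_{i\ge1}(P_l^i(x,\cdot)-\lambda_l)$. Then
\[
\bd(X_{l+1})-\lambda_l=\varepsilon'_{l+1}+\psi_l(X_l)-\psi_l(X_{l+1}),
\]
where $\varepsilon'_{l+1}$ is bounded and $\E[\varepsilon'_{l+1}|\F_l]=0$. Inside an epoch, Lemma \ref{lem:lip} and Proposition \ref{prop:Q} give
\[
\|\psi_{l+1}-\psi_l\|\le C\big(\phi_l\rho^Q_l+\phi_{l+1}-\phi_l+\rho^\mu_l\big)\lesssim l^{-\omega^Q}.
\]
Let $\Sigma_{l,n}=\sum_{i=l}^{n-1}(\bd(X_{i+1})-\lambda_i)$. Telescope the terms in $\psi$, and apply Azuma's inequality and the Borel--Cantelli lemma to the martingale part. Uniformly over stretches $[l,n]$,
\[
\|\Sigma_{l,n}\|\lesssim\sqrt{n-l}+(n-l)n^{-\omega^Q}\lesssim n^{\omega^Q/2}+(n-l)n^{-\omega^Q/2}.
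\]
Set $c_l=r^j_l\prod_{l<i<n}(1-r^j_i)$ for $m\le l<n$, and $c_{m-1}=0$. These weights have sum at most one. They are nondecreasing for large $m$, because $1/r^j_{l+1}-1/r^j_l\le4^{J_m}m^{\omega^\mu-1}\le1$. Summation by parts gives
\[
\|\mu^j_n-y^j_n\|=\Big\|\sum_{l=m}^{n-1}(c_l-c_{l-1})\Sigma_{l,n}\Big\|
\lesssim c_{n-1}n^{\omega^Q/2}+n^{-\omega^Q/2}\sum_lc_l .
\]
Since $c_{n-1}\le n^{-\omega^\mu}\le n^{-\omega^Q}$, the claim follows.
\end{proof}

We combine this with Theorem \ref{th:ideal}. Put $q_l=\|Q_l-Q^*_{\mu_l}\|$. For any fixed $\phi$, recursion \eqref{clean} has the form \eqref{ideal} with $e_l=\lambda_l-\Lambda_\phi(\bar y_l)$. By Lemma \ref{lem:lip}, we may take
\begin{equation}\label{err}
\bar e=C\max_{m\le l<n}\big[(1+\phi)(q_l+\chi_m)+|\phi_l-\phi|\big].
\end{equation}
From now on, $D_l=\max_j\|\mu^j_l-\hat\mu\|$ refers to the true registers. On every stretch where the hypotheses of Theorem \ref{th:ideal} hold,
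\begin{equation}\label{key}
D_n\le H\big(\Pi_{m,n}D_m+\bar e\big)+\chi_m .
\end{equation}
Merging leaves $\mu_n$ unchanged and, by convexity, does not increase $D_n$.

\section{Convergence in the Asynchronous Setting}\label{sec:async}

\subsection{Global Convergence without Restarts}

\begin{theorem}\label{th:global}
Suppose Assumptions \ref{as:model} and \ref{as:rates} hold, and run Algorithm \ref{algo} without restarts. Suppose that, for all large $n$, $\Lambda_{\phi_n}$ is globally $K_n$-well-posed with $4K_n\le J_{\lfloor n/2\rfloor}$. Let $\sigma=\omega^Q/2$ if $(\phi_n)$ is constant, and $\sigma=\min\{\omega^Q/2,\,1-\omega^\mu\}$ otherwise. Then, almost surely,
\[
\|\mu_n-\mu^{*\phi_n}\|+\|Q_n-Q^*_{\mu^{*\phi_n}}\|\le n^{-\sigma+o(1)} .
\]
If $\phi_n\to\infty$, then almost surely every limit point of $(\mu_n,\pi_n)$ is a Nash equilibrium.
\end{theorem}

Consider the choice \eqref{default}. For constant $\phi$, the hypothesis holds whenever no point is self-reinforcing. For $\phi_n=\log\log(n+2)$, it holds whenever the well-posedness constant is $e^{o(\phi)}$, in particular in all the games of Proposition \ref{prop:feedback}. The learner does not need to know $K$.

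\begin{proof}
Put $d_n=q_n+\max_j\|\mu^j_n-\mu^{*\phi_n}\|$. This sequence is bounded. We show that, for $0\le s\le\sigma$,
\begin{equation}\label{boot}
d_n\lesssim n^{-s}\quad\Longrightarrow\quad d_n\lesssim n^{-s'},\qquad s'=\min\{\sigma,\ s+\omega^\mu-\omega^Q\}.
\end{equation}
Finitely many applications then give $d_n\lesssim n^{-\sigma}$, which implies the stated rate. Assume the left side of \eqref{boot} and fix $0<\eta<1-\omega^\mu$.

\emph{The table.} By Lemma \ref{lem:lip},
\begin{equation}\label{lam}
\|\lambda_l-\mu^{*\phi_l}\|\le C(1+\phi_l)d_l .
\end{equation}
Together with Proposition \ref{prop:mu}, this shows that the increments in \eqref{clean} are $\lesssim l^{-\omega^\mu-s}$. For large $n$, an interval of length at most $n^{\omega^Q+\eta}$ ending at $n$ consists of at most two stretches. Over such an interval, $\mu_l$ therefore changes by
\[
\lesssim n^{-\omega^Q/2}+n^{\omega^Q+\eta-\omega^\mu-s}.
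\]
Since $\eta$ is arbitrary, Proposition \ref{prop:Q} gives $q_n\lesssim n^{-s'}$.

\emph{The registers.} Let $m=n-\lceil n^{\omega^\mu+\eta}\rceil$, $\phi=\phi_n$ and $\hat\mu=\mu^{*\phi_n}$. For large $n$, the interval $[m,n]$ consists of at most two stretches, and $J\ge4K_n$ on both. We have $H=n^{o(1)}$, since $K_n=o(\log n)$. The product of the factors $\Pi$ is at most $\exp(-n^{\eta-o(1)})$. In \eqref{err}, the term $|\phi_l-\phi|$ vanishes if $(\phi_n)$ is constant, and is $O(n^{\omega^\mu+\eta-1})$ otherwise. In both cases $\bar e\lesssim n^{-s'+\eta}$. Applying \eqref{key} on each stretch gives $D_n\lesssim n^{-s'+\eta}$. This proves \eqref{boot}.

Finally, \eqref{lam} gives $\|\I(\pi_n,\mu_n)-\mu_n\|\to0$, and Lemma \ref{lem:lip}(d) gives
\[
\|V^{\pi_n}_{\mu_n}-V^*_{\mu_n}\|\le\frac{\log|\A|/\phi_n+2q_n}{1-\gamma}.
\]
The maps $\I$, $V^\pi_\mu$ and $V^*_\mu$ are continuous in $(\pi,\mu)$, so the last assertion follows.
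\end{proof}

\subsection{Convergence with Restarts}

With restarts, we need information about $\Lambda_\phi$ only near one equilibrium, whose location is unknown to the learner.

\begin{theorem}\label{th:local}
Suppose Assumptions \ref{as:model} and \ref{as:rates} hold with $\phi_n\equiv\phi$ and $J_n\to\infty$, and run Algorithm \ref{algo} with restarts. Suppose that some $\phi$-equilibrium $\hat\mu$ is not self-reinforcing, and that $Q^*_{\hat\mu}$ is interior to $\mathcal O$. Then, almost surely, there are finitely many restarts and
\[
(\mu_n,Q_n)\to(\mu_\infty,Q^*_{\mu_\infty}),
\]
where $\mu_\infty$ is a $\phi$-equilibrium and $Q^*_{\mu_\infty}\in\mathcal O$.
\end{theorem}

\begin{proof}
Take $K$ and $R$ from Proposition \ref{prop:spectral}(b), and put $\delta_0=R/(6K^2H)$. This radius does not depend on $J$. Fix $\eta,s>0$ with
\[
\omega^Q+2\eta<\omega^\mu,\qquad s+\eta<\min\{\omega^Q/2,\ \omega^\mu-\omega^Q\}.
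\]
We work on the event of probability one where the estimates of Section \ref{sec:sa} hold.

\emph{Step 1: a late restart within $\delta_0$ of $\hat\mu$ is the last one.} Suppose that it occurs at a large checkpoint $N$, and let $m_0=N+\lceil N^{\omega^Q+2\eta}\rceil$. Each register moves by at most $2\rho^\mu_l$ at step $l$, so $D_{m_0}\le2\delta_0$. For $l\ge m_0$, the window in Proposition \ref{prop:Q} starts after $N$. Hence, until the next restart,
\[
q_l\le l^{-\omega^Q/2+\eta}+Cl^{\omega^Q+\eta-\omega^\mu}=o(l^{-s}).
\]
Consider a stretch $[m,n]$ with $m\ge m_0$, no restart in $(N,m]$, and $D_m\le2\delta_0$. For large $N$ we have $J_m\ge4K$ and $\bar e,\chi_m\le m^{-s}\le\delta_0$. So \eqref{key} applies and gives
\begin{equation}\label{loc}
D_n\le H\,\Pi_{m,n}D_m+2Hm^{-s}.
\end{equation}
If $n-m\ge m/2$, then $\Pi_{m,n}\le\exp(-m^{1-\omega^\mu-o(1)})$. In particular $D_{2N}\le3HN^{-s}$. By construction there is no restart at $2N$.

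Now let $N'\ge2N$ be a checkpoint with no restart in $(N,N']$ and with $D_{N'}\le3H(N'/2)^{-s}$. By \eqref{loc}, $D_n\le8H^2(N')^{-s}$ on $[N',2N']$, and $D_{2N'}\le3H(N')^{-s}$. By Proposition \ref{prop:Q}, $\|Q_{2N'}-Q^*_{\hat\mu}\|\le CH^2(N')^{-s}$. For large $N$, both tests are therefore passed at $2N'$. The claim follows by induction.

\emph{Step 2: convergence.} Almost surely, infinitely many $\zeta_i$ lie within $\delta_0$ of $\hat\mu$. If there were infinitely many restarts, all of these points would be used, contradicting Step 1. So the tests are passed at all late checkpoints. Since $\sum k^{-2}<\infty$, the sequence $\mu_n$ converges to some $\mu_\infty$. Proposition \ref{prop:Q} gives $Q_n\to Q^*_{\mu_\infty}$, and this limit lies in the closed set $\mathcal O$. Thus $\lambda_n\to\Lambda_\phi(\mu_\infty)$.

Apply \eqref{clean} over a whole epoch. The weight left on the initial value tends to zero, so the final values $y^j$ tend to $\Lambda_\phi(\mu_\infty)$, uniformly in $j$. By Proposition \ref{prop:mu}, so does $\mu_{2^k}$. Hence $\mu_\infty=\Lambda_\phi(\mu_\infty)$.
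\end{proof}

We can now return to \cite[Theorem 3.15]{AFLZ}. Say that a table has \emph{margin} $\delta$ if, in each state, one entry is below all the others by at least $\delta$.

\begin{corollary}\label{cor:strict}
Suppose that Assumption \ref{as:model} holds with $L_p<|\X|c_{min}$, and that the game has at least one strict Nash equilibrium. Then the following holds for every sufficiently large $\phi$. Run Algorithm \ref{algo} as in Theorem \ref{th:local}, with $\mathcal O$ the set of tables with margin $\phi^{-1/2}$. Almost surely, $(\mu_n,Q_n)$ converges, and the greedy policy of $Q_n$ is eventually equal to a fixed pure policy $\alpha$. The equation $\mu=\I(\alpha,\mu)$ has a unique solution $\mu^\alpha$, and $(\mu^\alpha,\alpha)$ is an exact Nash equilibrium.
\end{corollary}

\begin{proof}
Let $(\bar\mu,\bar\alpha)$ be a strict equilibrium. On a closed ball around $\bar\mu$, the table $Q^*_\mu$ has greedy policy $\bar\alpha$ and some fixed margin $\delta>0$. The tables with these two properties form a convex set, on which $S_\phi$ is $4|\A|\phi e^{-\phi\delta}$-Lipschitz by Lemma \ref{lem:lip}(b). So on this ball $\Lambda_\phi$ has Lipschitz constant $L_p/(|\X|c_{min})+o(1)$ as $\phi\to\infty$. Also $\Lambda_\phi(\bar\mu)\to\bar\mu$. For large $\phi$, the map $\Lambda_\phi$ is therefore a contraction of the ball into its interior. Its fixed point $\hat\mu$ is not self-reinforcing, and $Q^*_{\hat\mu}$ is interior to $\mathcal O$ once $\phi^{-1/2}<\delta$. Thus Theorem \ref{th:local} applies.

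The remaining step follows the proofs of \cite[Theorems 3.14 and 3.15]{AFLZ}. Let $\alpha$ be the greedy policy of $Q^*_{\mu_\infty}\in\mathcal O$. It is also the greedy policy of $Q_n$ for large $n$, and $\|S_\phi Q^*_{\mu_\infty}-\alpha\|\le2|\A|e^{-\sqrt\phi}$. The map $\I(\alpha,\cdot)$ is a contraction with ratio $L_p/(|\X|c_{min})$. Hence $\mu^\alpha$ is well defined and $\|\mu^\alpha-\mu_\infty\|\le Ce^{-\sqrt\phi}$. For large $\phi$ we obtain $\|Q^*_{\mu^\alpha}-Q^*_{\mu_\infty}\|<\phi^{-1/2}/2$. So $\alpha$ is greedy for $Q^*_{\mu^\alpha}$.
\end{proof}

\begin{remark}
Suppose that the hypotheses of \cite[Theorem 3.15]{AFLZ} hold and that the limiting tables there have no tied minimizers. By the gap condition, every limit point of the $\phi$-equilibria as $\phi\to\infty$ is the distribution of a strict Nash equilibrium. So the game satisfies the hypotheses of Corollary \ref{cor:strict}, which include neither the GASE assumption nor uniqueness.
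\end{remark}

\section{Conclusion}

Averaging the agent's own trajectory on many timescales removes the need for a stability assumption in mean field Q-learning. What remains is the exclusion of eigenvalues in $[1,\infty)$, and no point of $(1,\infty)$ can be readmitted by any averaging rule with deterministic weights.

The results have limits. They concern the modified population update. The global criterion and the GASE assumption are different conditions, and the comparison with \cite{AFLZ} in Corollary \ref{cor:strict} uses restarts and excludes ties. The rates are asymptotic, the constants in Theorem \ref{th:ideal} are exponential in $K$, and we give no bound on the time of the last restart. The borderline eigenvalue $1$ and the mean field control algorithm of \cite{AFLZ} are not treated.

\begin{thebibliography}{99}\small
\bibitem{An} J. An, J. Lu, Y. Wu and Y. Xiang. Why does the two-timescale Q-learning converge to different mean field solutions? A unified convergence analysis. arXiv:2404.04357.
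\bibitem{AFL} A. Angiuli, J.-P. Fouque and M. Lauri\`ere. Unified reinforcement Q-learning for mean field game and control problems. \emph{Math. Control Signals Systems} 34, 2022.
\bibitem{AFLZ} A. Angiuli, J.-P. Fouque, M. Lauri\`ere and M. Zhang. Convergence of multiscale reinforcement Q-learning algorithms for mean field game and control problems. arXiv:2312.06659.
\bibitem{Bai} Y. Bai, M. Lauri\`ere, Z. Ren and S. Wang. Self-fictitious-play for potential monotone ergodic mean-field games. arXiv:2608.15258.
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{CMY} S.-N. Chow, J. Mallet-Paret and J. A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Math. Comp.} 32, 1978.
\bibitem{Cima} A. Cima, A. van den Essen, A. Gasull, E. Hubbers and F. Ma\~nosas. A polynomial counterexample to the Markus--Yamabe conjecture. \emph{Adv. Math.} 131, 1997.
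\bibitem{Clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{FY} D. P. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. \emph{Theoretical Economics} 1, 2006.
\bibitem{Harsanyi} J. C. Harsanyi. The tracing procedure. \emph{Internat. J. Game Theory} 4, 1975.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games. \emph{Commun. Inf. Syst.} 6, 2006.
\bibitem{Kellogg} R. B. Kellogg. Uniqueness in the Schauder fixed point theorem. \emph{Proc. Amer. Math. Soc.} 60, 1976.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{Lee} K. Lee, D. Rengarajan, D. Kalathil and S. Shakkottai. Reinforcement learning for mean field games with strategic complementarities. \emph{AISTATS}, 2021.
\bibitem{LC} D. S. Leslie and E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. \emph{Ann. Appl. Probab.} 13, 2003.
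\bibitem{Light} B. Light. Computing and learning stationary mean field equilibria with low-dimensional interactions: algorithms and applications. arXiv:2502.12024.
\bibitem{Matignon} D. Matignon. Stability results for fractional differential equations with applications to control processing. \emph{Computational Engineering in Systems Applications}, 1996.
\bibitem{Pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.
\bibitem{Tsitsiklis} J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning} 16, 1994.
\bibitem{Ushio} T. Ushio. Limitation of delayed feedback control in nonlinear discrete-time systems. \emph{IEEE Trans. Circuits Syst. I} 43, 1996.
\bibitem{Zaman} M. A. uz Zaman, A. Koppel, S. Bhatt and T. Ba\c sar. Oracle-free reinforcement learning in mean-field games along a single sample path. arXiv:2208.11639.
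\bibitem{Zeng} S. Zeng, S. Bhatt, A. Koppel and S. Ganesh. Learning in herding mean field games: single-loop algorithm with finite-time convergence analysis. arXiv:2408.04780.
\bibitem{ZCD} C. Zhang, X. Chen and X. Di. A single online agent can efficiently learn mean field games. arXiv:2405.03718.
\end{thebibliography}

\appendix
\section{Lipschitz and Concentration Estimates}

\begin{lemma}\label{lem:lip}
Put $c=|\X|c_{min}$, $B=\|f\|/(1-\gamma)$ and $L_Q=(L_f+\gamma L_pB)/(1-\gamma)$.
\begin{enumerate}
\item[(a)] On kernels $P$ with entries at least $c_{min}$, the invariant law $\lambda_P$ is $1/c$-Lipschitz, and $\psi_P=\sum_{i\ge1}(P^i-\mathbf 1\lambda_P)$ is bounded and Lipschitz.
\item[(b)] We have $\|S_\phi Q-S_{\phi'}Q'\|\le\|\phi Q-\phi'Q'\|$. At a table with margin $\delta$, the derivative of $S_\phi$ has norm at most $4|\A|\phi e^{-\phi\delta}$.
\item[(c)] The map $\mu\mapsto Q^*_\mu$ is $L_Q$-Lipschitz, and $\|\mathrm P^{\pi,\mu}-\mathrm P^{\pi',\mu'}\|\le\|\pi-\pi'\|+L_p\|\mu-\mu'\|$. Hence $\Lambda_\phi$ is $(\phi L_Q+L_p)/c$-Lipschitz.
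\item[(d)] If $\pi=S_\phi Q$, then $(1-\gamma)\|V^\pi_\mu-V^*_\mu\|\le\log|\A|/\phi+2\|Q-Q^*_\mu\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Subtracting $c_{min}$ from each entry shows that $\|zP\|\le(1-c)\|z\|$ when $z$ has zero sum. Apply this to the identity $\lambda_P-\lambda_{P'}=(\lambda_P-\lambda_{P'})P+\lambda_{P'}(P-P')$ to get the first claim. It also gives $\|\psi_P\|\le2/c$. Since $I+\psi_P=(I-P+\mathbf 1\lambda_P)^{-1}$, the resolvent identity shows that $\psi_P$ is Lipschitz.

(b) Let $s=(S_\phi Q)(\cdot|x)$. Its derivative in the direction $v$ has norm $\phi\sum_as_a|v_a-\bar v|$, where $\bar v=\sum_as_av_a$. The sum is at most the standard deviation of $v$ under $s$, hence at most $\|v\|$. Since $S_\phi Q=S_1(\phi Q)$, the first claim follows. For the best action $a^*$, the sum is also at most $2\sum_as_a|v_a-v_{a^*}|\le4(1-s_{a^*})\|v\|$. Finally $1-s_{a^*}\le|\A|e^{-\phi\delta}$.

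(c) The operator $\mathcal B_\mu$ is a $\gamma$-contraction, and $\|\mathcal B_\mu Q-\mathcal B_{\mu'}Q\|\le(L_f+\gamma L_pB)\|\mu-\mu'\|$ when $\|Q\|\le B$. This gives the first claim. The others follow from the triangle inequality, (a) and (b).

(d) The entropy of $\pi(\cdot|x)$ is at most $\log|\A|$, so $\sum_a\pi(a|x)Q(x,a)\le\min_aQ(x,a)+\log|\A|/\phi$. Hence $\sum_a\pi(a|x)Q^*_\mu(x,a)-V^*_\mu(x)$ is at most the right side of the claim. The difference $V^\pi_\mu-V^*_\mu$ is the expected discounted sum of this quantity under $\pi$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $W_m=0$ and $W_{l+1}=(1-\alpha_l)W_l+\alpha_l\varepsilon_{l+1}$. Suppose that $\alpha_l\in[0,\bar\alpha\wedge1]$ is adapted and that the $\varepsilon_{l+1}$ are real martingale differences bounded by $b>0$. Then, for $t>0$,
\[
\PP(|W_l|>t)\le2(l-m+1)\exp\big(-t^2/(2\bar\alpha b^2)\big).
\]
\end{lemma}

\begin{proof}
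By Hoeffding's lemma and convexity, the conditional expectation of $e^{sW_{l+1}}$ is at most
\[
\exp\big((1-\alpha_l)sW_l+\alpha_l\bar\alpha s^2b^2/2\big)\le e^{sW_l}+e^{\bar\alpha s^2b^2/2}.
\]
Thus $\E e^{sW_l}\le(l-m+1)e^{\bar\alpha s^2b^2/2}$. Apply Markov's inequality with $s=\pm t/(\bar\alpha b^2)$.
\end{proof}

\end{document}
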